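# A Minimum-Cut Limit for the Distributed Sub-gradient Method under Power-Law Inter-Meeting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masiero and Neglia studied the distributed sub-gradient method in Delay Tolerant Networks (DTNs) whose meetings are driven by a countable Markov chain. They conjectured that asynchronous updates converge when all nodes have the same expected step-size. We determine the limits of the method on a subclass of their model: links meet independently, and the inter-meeting time of link $e$ has a tail of order $t^{-1-w_e}$, with $w_e>0$. Let $\kappa$ be the minimum cut for the weights $w_e$. We consider *local* rules, where step-sizes depend only on time and on the meetings, and each link is hidden from at least one node.

First, we characterize the local rules that converge almost surely on every Lipschitz convex problem with a bounded solution set. Second, we show that the conjecture is false, even for step-sizes with which the synchronous method converges. Third, for $\kappa<1$, we prove that every local rule with bounded steps has, with constant probability, a worst-case error of order at least $K^{-\kappa/(1+\kappa)}$ after $K$ slots. This holds for the last estimate and for every fixed average of the estimates, and a constant step-size attains this order.

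**Key-words:** delay tolerant networks, distributed optimization, sub-gradient method, lower bounds, minimum cut

## 1 Introduction

In the distributed sub-gradient method [2, 3], nodes minimize a sum of convex functions by taking local steps and averaging their estimates when they meet. Masiero and Neglia [1] adapted the method to DTNs in two ways. They state that convergence persists when meetings are driven by a stationary Markov chain with finitely or countably many states. They also conjecture that asynchronous nodes need only equalize their expected step-sizes. They leave the convergence rate for future work.

Countable chains can produce the power-law inter-meeting times reported for human mobility [4], provided that the mean is finite. In this report we ask how well the method can perform under such mobility, with independent links and the best possible local choice of step-sizes. The answer depends on a minimum cut $\kappa$ of the tail exponents.

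- **Convergence (Proposition 1).** A local rule converges on all problems with a bounded solution set exactly when it imitates a single deterministic schedule that passes a series test with exponent $\kappa$.
- **Asynchronous updates (Proposition 2).** For a non-increasing schedule the synchronous test is $\sum_k\gamma(k)^{1+\kappa}<\infty$. With at least three nodes and $w=\min_e w_e<1$, dividing the steps by the meeting rates changes it to $\sum_k\gamma(k)^{1+w}<\infty$. This disproves the conjecture. It also shows that the synchronous statement of [1] needs a further hypothesis for countable chains.
- **Rate (Proposition 3).** For $\kappa<1$, local rules with bounded steps and fixed output weights have optimal worst-case error of order $K^{-\kappa/(1+\kappa)}$ in probability. This is slower than the usual $K^{-1/2}$.

Later convergence results for dependent networks assume conditional connectivity over a bounded window [5], a finite chain [6], or a uniformly ergodic chain [7]. These assumptions exclude power-law disconnections. The closest work is by Redder, Ramaswamy and Karl [8], on a component-wise iteration with delayed information. They identify the key sufficient condition, namely that the step-sizes accumulated during a delay must vanish. When delays have only a moment of order at most one, which is the regime of $\kappa\le1$, they allow only steps $O(1/k)$. Our conditions allow larger steps and are also necessary.

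The lower bounds in [9, 10, 11] are expressed through a spectral gap, a mixing time or a network condition number. In ours the network determines the exponent of $K$. The same exponent occurs for gradient noise with a moment of order $1+\kappa$ [12], but here the sub-gradients are exact. The obstacle is that nodes would have to pause together during a disconnection, and they cannot coordinate the pause. We prove this by a chain of indistinguishable executions, an idea taken from the coordinated attack problem [13].

Sec. 2 reviews the method and Sec. 3 presents the mobility model. Secs. 4, 5 and 6 establish the three results. Sec. 7 works out an example and Sec. 8 concludes. Auxiliary proofs are in the appendices.

## 2 Overview of the Distributed Sub-gradient Method

**Problem 1.** Each of $M\ge2$ nodes knows a convex $L$-Lipschitz function $f_i:\mathbb R^N\to\mathbb R$. The nodes must minimize $f=\sum_i f_i$, whose minimum $f^*$ is attained on a non-empty set $X^*$.

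At slot $k\ge1$, node $i$ computes

$$x^i(k+1)=\sum_j a_{ij}(k)\,x^j(k)-\gamma_i(k)\,d^i(k),\qquad d^i(k)\in\partial f_i(x^i(k)).\tag{1}$$

The matrix $A(k)=[a_{ij}(k)]$ is symmetric, stochastic and determined by the meetings of slot $k$. For a fixed $\eta>0$, its diagonal entries are at least $\eta$, and so is $a_{ij}(k)$ when $i$ and $j$ meet. All other entries vanish. Rule 1 of [1] gives such weights, with $\eta=1/M$.

We write

$$y(k)=\frac1M\sum_i x^i(k),\qquad \Delta(k)=\Big(\sum_i\|x^i(k)-y(k)\|^2\Big)^{1/2}.$$

Intervals are finite sets of consecutive slots. For a sequence $a$ we call $a(I)=\sum_{k\in I}a(k)$ the *mass* of $I$.

**Definition 1 (Rules).** A *rule* specifies the step-sizes $\gamma_i(k)\ge0$ as measurable functions of the meeting processes. They do not depend on the objectives or on the estimates.

- A rule is *local* if, for every link, there is a node whose step-sizes do not depend on that link.
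- A rule is *consistent* if $\operatorname{dist}(x^i(k),X^*)\to0$ almost surely (a.s.) for all $i$, whenever $X^*$ is bounded, for all initial estimates and choices of sub-gradients.

For $M\ge3$, every rule in which each node uses only its own meetings is local. A node may also know the global time, the graph, all the distributions, and even its own future meetings.

## 3 Mobility with Power-Law Inter-Meeting Times

**Assumption 1 (Mobility model).** The possible links form a connected graph with edge set $E$. The meetings on different links are independent stationary renewal processes on $\mathbb Z$. The inter-meeting time $T_e$ of link $e$ satisfies $P(T_e=1)>0$ and

$$c\,t^{-1-w_e}\le P(T_e>t)\le C\,t^{-1-w_e}\quad(t\ge1),\qquad w_e>0.$$

This assumption holds throughout. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on this model and on $\eta$.

The means $\mu_e=\mathbb E T_e$ are finite. The times elapsed since the last meeting on each link therefore form a stationary, irreducible and aperiodic countable Markov chain. This chain determines the meetings, as required in [1].

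A *cut* is the set of links between a non-empty proper subset of the nodes and its complement. We put

$$w(F)=\sum_{e\in F}w_e,\qquad \kappa=\min_{F\text{ a cut}}w(F).$$

A set of links is *silent* in an interval if none of them has a meeting there. An interval is *disconnected* if some cut is silent in it, and *connected* otherwise.

Tail exponents add over independent links, a fact already used for forwarding delays in [4]. We need a version for arbitrary families of intervals, which is proved in Appendix A.

**Lemma 1 (Silent intervals).** Let $\emptyset\ne F\subseteq E$ and let $I_1,I_2,\dots$ be disjoint deterministic intervals, finitely or infinitely many. Then $P(F\text{ is silent in }I_n)\le C|I_n|^{-w(F)}$, and

$$P(F\text{ is silent in some }I_n)\ge c\,\min\Big\{1,\sum_n|I_n|^{-w(F)}\Big\}.$$

Starting from slot 1, divide time into successive shortest connected intervals $J_1,J_2,\dots$, called *epochs*. The next lemma follows from an argument of [14], recalled in Appendix B.

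**Lemma 2 (Disagreement).** Let $\rho=(1-\eta^2/M^2)^{1/2}$. For $k\in J_r$,

$$\Delta(k)\le\rho^{r-1}\Delta(1)+\frac L\rho\sum_{q\le r}\rho^{r-q}\sum_i\gamma_i\big(J_q\cap[1,k)\big).$$

The contraction is per epoch, not per slot. Proposition 3 of [1] bounds the entries of $A(k)\cdots A(s)-\mathbf 1\mathbf 1^T/M$ by a multiple of $\beta^{k-s}$, with $\beta<1$ and a factor independent of $s$. This uniformity fails here. Arbitrarily long disconnected intervals occur, and the product over each of them has a zero entry.

## 4 Convergence under Local Rules

A *schedule* is a non-negative sequence $\gamma$ with $\gamma(k)\to0$ and $\sum_k\gamma(k)=\infty$. Its *$\varepsilon$-blocks* $I_1^\varepsilon,I_2^\varepsilon,\dots$ are the successive shortest intervals of mass at least $\varepsilon$. All but finitely many have mass at most $2\varepsilon$.

For non-negative sequences we write $a\sim b$ if

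$$\frac{1+a(I)}{1+b(I)}\to1\quad\text{uniformly over intervals } I \text{ as }\min I\to\infty.$$

This is an equivalence relation.

We begin with a criterion on sample paths. It is in the spirit of the noise conditions of [15], the balanced step-sizes of [16] and the delay condition of [8].

**Lemma 3.** A rule is consistent if and only if the following hold a.s.:

- (a) each $\gamma_i$ is a schedule;
- (b) $\gamma_i\sim\gamma_j$ for all $i,j$;
- (c) for each $j$, $\gamma_j(I)\to0$ uniformly over disconnected intervals $I$ as $\min I\to\infty$.

*Proof.* Sufficiency is proved in Appendix C. For necessity, take $i\ne j$, start all estimates at $0$, and let

$$f_i(x)=x+\sqrt{1+x^2},\qquad f_j(x)=-x,\qquad f_l=0\ \text{ for } l\neq i,j.\tag{2}$$

The unique minimizer is $0$. Consider a sample path on which all estimates tend to $0$. Then $d^j(k)=-1$ and $d^i(k)\to1$, and (1) gives $\gamma_j(k)\to0$.

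Averaging preserves the sum of the estimates. Over a late interval $I$ this sum changes by $\gamma_j(I)-(1+o(1))\gamma_i(I)$. The change tends to $0$ uniformly, which gives (b).

Suppose a cut separating $i$ from $j$ is silent in $I$. The sum of the estimates on the side of $j$ then grows by exactly $\gamma_j(I)$, so this mass tends to $0$. Taking all pairs and cuts gives (c).

Finally, take $f_j(x)=|x-n|$ and all other functions zero. The sum of the estimates never exceeds $\sum_k\gamma_j(k)$ and must tend to $Mn$. Since the positive integer $n$ is arbitrary, the series diverges a.s. ∎

**Proposition 1 (Consistent local rules).** A local rule is consistent if and only if there is a deterministic schedule $\gamma$ such that $\gamma_i\sim\gamma$ a.s. for every $i$, and

$$\sum_n|I_n^\varepsilon|^{-\kappa}<\infty\quad\text{for every }\varepsilon>0.\tag{3}$$

The condition is sufficient for non-local rules too. If $\gamma$ is non-increasing, (3) is equivalent to $\sum_k\gamma(k)^{1+\kappa}<\infty$.

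*Proof.* We first show that a consistent local rule imitates a deterministic schedule. Let $\omega$ and $\omega'$ be independent copies of all the meeting processes. Number the links $1,\dots,m$ and define

$$\omega^r=(\omega'_1,\dots,\omega'_r,\omega_{r+1},\dots,\omega_m),\qquad 0\le r\le m.\tag{4}$$

Every $\omega^r$ has the law of $\omega$, so a.s. (a) and (b) hold in all of them. The configurations $\omega^{r-1}$ and $\omega^r$ differ on one link only. By locality, some node has the same step-sizes in both.

Transitivity now gives $\gamma_i(\omega)\sim\gamma_1(\omega')$ a.s. for every $i$. By Fubini's theorem we can fix $\omega'$ so that $\gamma=\gamma_1(\omega')$ is a schedule and this relation holds for almost every $\omega$.

Now take any rule with $\gamma_i\sim\gamma$ a.s. for a deterministic schedule $\gamma$. Conditions (a) and (b) hold, and (c) is equivalent to the same statement for $\gamma$. That statement holds exactly when, for every $\varepsilon$, only finitely many $\varepsilon$-blocks are disconnected. Indeed, each block has mass at least $\varepsilon$, while a late interval containing no whole block has mass at most $4\varepsilon$.

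If (3) holds, apply the upper bound of Lemma 1 to every cut. The Borel–Cantelli lemma, for $\varepsilon=1,1/2,1/3,\dots$, gives (c). If the series diverges for some $\varepsilon$, apply the lower bound to a minimum cut and to the blocks of index at least $n$. Letting $n\to\infty$ shows that infinitely many blocks are disconnected with positive probability, so (c) fails.

Finally, let $\gamma$ be non-increasing and put $\ell_n=|I_n^\varepsilon|$. For large $n$ we have $\gamma\ge\varepsilon/\ell_n$ on block $n-1$ and $\gamma\le2\varepsilon/\ell_n$ on block $n+1$. Both blocks have mass in $[\varepsilon,2\varepsilon]$. Hence, for every $\nu>0$,

$$\sum_n\ell_n^{-\nu}<\infty\iff\sum_k\gamma(k)^{1+\nu}<\infty.\tag{5}$$

Taking $\nu=\kappa$ completes the proof. ∎

Locality cannot be dropped. Suppose every node observes every link and applies $\gamma(k)$ only in the slots where all links have a meeting. These slots have positive frequency, and disconnected intervals have mass zero. By Lemma 3 this rule is consistent for every non-increasing schedule.

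## 5 Asynchronous Updates

Let $\chi_i(k)$ be the indicator that node $i$ has a meeting at slot $k$, and let $p_i=\mathbb E\chi_i(k)$. We compare three ways to implement a deterministic schedule $\gamma$.

**Rule S (Synchronous).** $\gamma_i(k)=\gamma(k)$.

**Rule E (Equal expectations).** $\gamma_i(k)=\gamma(k)\chi_i(k)/p_i$.

**Rule T (Elapsed time).** $\gamma_i(k)=\chi_i(k)\,\gamma((k',k])$. Here $k'$ is the last slot in $[1,k)$ at which $i$ had a meeting, or $0$ if there is none.

Rule E applies the rate correction of [1] to a vanishing schedule. It gives $\mathbb E\gamma_i(k)=\gamma(k)$ for all $i$, which is the hypothesis of Conjecture 1 in [1].

**Proposition 2 (Step-size thresholds).** Let $\gamma$ be a non-increasing schedule and let $w=\min_e w_e$.

1. Rule S is consistent if and only if $\sum_k\gamma(k)^{1+\kappa}<\infty$.
2. Suppose $M\ge3$ and $w<1$. Rule E is consistent if and only if $\sum_k\gamma(k)^{1+w}<\infty$.
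3. Rule T is consistent whenever $\sum_k\gamma(k)^{1+\kappa}<\infty$.

When the series in part 1 or 2 diverges, convergence to the minimizer fails with probability one for one of the smooth problems (2).

*Proof.* Part 1 follows from Proposition 1 and the second half of its proof.

For part 3, the difference $\gamma([1,k])-\gamma_i([1,k])$ is the $\gamma$-mass of the current interval in which $i$ has had no meeting. That interval is empty or disconnected, so its mass tends to $0$ by part 1 and Lemma 3. Thus $\gamma_i\sim\gamma$, and Proposition 1 applies.

*Sufficiency in part 2.* Appendix D shows that

$$\operatorname{Var}\gamma_i(I)\le C\sum_{k\in I}\gamma(k)^{1+w}\qquad\text{whenever }\gamma(I)\le1.\tag{6}$$

For $\varepsilon=1/2,1/3,\dots$, the variances are therefore summable over the $\varepsilon$-blocks. Hence $\gamma_i(I_n^\varepsilon)-\gamma(I_n^\varepsilon)\to0$ a.s. A late interval $I$ consists of whole blocks and at most two partial ones, so

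$$|\gamma_i(I)-\gamma(I)|\le o(1)\,\gamma(I)+6\varepsilon.$$

This gives $\gamma_i\sim\gamma$. Since $\kappa\ge w$, Proposition 1 shows that the rule is consistent.

*Necessity in part 2.* Suppose the rule is consistent and the series diverges. Choose a link $e$ with $w_e=w$ and an endpoint $i$ of $e$. Let $I_n$ be the $1/2$-blocks of $\gamma$.

The rule is local because $M\ge3$, so $\gamma_i\sim b$ a.s. for some deterministic $b$. The masses $\gamma_i(I_n)$ are uniformly bounded, hence $\gamma_i(I_n)-b(I_n)\to0$ a.s. Taking expectations gives $\gamma(I_n)-b(I_n)\to0$. Therefore

$$\gamma_i(I_n)-\gamma(I_n)\to0\quad\text{a.s.}\tag{7}$$

By (5) and Lemma 1, with positive probability $e$ is silent in infinitely many of the $I_n$. Condition on such a realization of link $e$. On those blocks the conditional mean of $\gamma_i(I_n)$ is $(p'/p_i)\gamma(I_n)$, where $p'$ is the probability that $i$ has a meeting on another link. We have $p'<1$ and $1-p_i=(1-1/\mu_e)(1-p')$, so $p'<p_i$. Since $\gamma(I_n)\ge1/2$, bounded convergence contradicts (7).

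*Probability one.* Condition (a) holds for Rule S. It holds a.s. for Rule E by the ergodic theorem and summation by parts. So, if either rule is inconsistent, then with positive probability (b) fails for a fixed pair, or (c) fails for a fixed node and cut.

These are tail events of the Markov chain of Sec. 3. An irreducible, aperiodic and recurrent countable chain has a trivial tail $\sigma$-field [17], so the failure has probability one. The proof of Lemma 3 identifies the corresponding problem (2). ∎

The necessity argument uses the formula of Rule E at node $i$ only. It therefore also applies if another node follows Rule S, in which case some node updates in every slot.

## 6 A Lower Bound on the Convergence Rate

A rule that is not consistent might still perform well at a given horizon $K$, especially after averaging. We now bound the performance of such rules too.

Call a problem *normalized* if $L=1$, some minimizer has norm at most $1$, and all estimates start at $0$. Given deterministic weights $\pi_n\ge0$ with $\sum_{n=1}^K\pi_n=1$, define

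$$\hat x^i=\sum_{n=1}^K\pi_n x^i(n),\qquad \mathcal E_K=\max_i f(\hat x^i)-f^*.$$

The last estimate and the running average are special cases. Both the rule and the weights may depend on $K$.

**Proposition 3 (Optimal rate).** Suppose $\kappa<1$, and put $\theta=K^{-\kappa/(1+\kappa)}$.

1. There are $c>0$ and $K_0$, depending only on the mobility model and $\eta$, with the following property. For every $K\ge K_0$, every local rule with steps at most $1$ and every choice of weights, some normalized problem with $N=1$ and a unique minimizer has $P(\mathcal E_K\ge c\theta)\ge c$.
2. Take the constant step-size $K^{-1/(1+\kappa)}$ and uniform weights. For every $\delta>0$ there is $C_\delta$, independent of $K$ and $N$, such that $P(\mathcal E_K\le C_\delta\theta)\ge1-\delta$ for every normalized problem.

*Proof.* Part 2 is proved in Appendix E. We prove part 1 in four steps.

*Step 1: test problems.* Put $B=2/\eta$, and let $R\ge MB$ be a constant to be fixed in Step 4. We use at most $M^2$ problems, all started at $0$. Functions that are not mentioned are zero.

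- Test $(i,j)$, for $i\ne j$: $f_i(x)=(1+\theta)\max\{x,0\}$ and $f_j(x)=-x$. The minimizer is $x^*=0$.
- Test $0$: $f_1(x)=\theta|x-R|$. The minimizer is $x^*=R$.

In every test, $f(x)-f^*\ge\theta|x-x^*|$.

In test $(i,j)$ all estimates stay at least $-B$. Indeed, only node $i$ can step downwards, and only when $x^i\ge0$. Its new value is then at least $-(1-\eta)B-2=-B$. In the same way, all estimates in test $0$ stay at most $R+B$.

Let $S(n)=\sum_l x^l(n)$. Put $Z(n)=S(n)$ in test $(i,j)$ and $Z(n)=MR-S(n)$ in test $0$. Then $Z(n)\ge-MB$ always.

*Step 2: consequences of passing all tests.* Fix $n\le K$. Call a realization of the meetings *good* if $Z(n)\le R$ in every test. The step-sizes are the same in all tests. For $1\le s\le n$ define

$$v_i(s)=\log\Big(1+\frac{\theta}{2R}\,\gamma_i([s,n))\Big).$$

This function is non-increasing, vanishes at $n$, and drops by at most $\theta$ per slot.

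On a good realization, test $0$ gives $\theta\gamma_1([1,n))\ge S(n)\ge R$. Hence

$$v_1(1)\ge\log(3/2)>0.4.\tag{8}$$

Now consider test $(i,j)$ and slots $s\le t\le n$. Suppose that $s=t$, or that a cut separating $i$ from $j$ is silent in $[s,t)$. In the second case, the sum of the estimates on the side of $j$ grows by $\gamma_j([s,t))$, and those on the other side stay at least $-B$. In both cases $S(t)\ge-MB+\gamma_j([s,t))$. Therefore

$$R\ge S(n)\ge-MB+\gamma_j([s,n))-(1+\theta)\gamma_i([t,n)).$$

Since $MB\le R$, this gives $e^{v_j(s)}\le(1+\theta)e^{v_i(t)}$, and so

$$v_j(s)\le v_i(t)+\theta.\tag{9}$$

In particular, $|v_i(s)-v_j(s)|\le\theta$ for all $i$, $j$ and $s$.

*Step 3: changing one link at a time.* Take the configurations (4), and let $u$ be the function $v_1$ computed from $\omega'$. It is independent of $\omega$.

Suppose all $m+1$ configurations are good. Within each one, the functions $v_i$ differ by at most $\theta$. Two consecutive configurations have a function $v_i$ in common, by locality. Thus every $v_i$ computed from $\omega$ is within $(m+1)\theta$ of $u$.

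Let $F$ be a minimum cut. By (9),

$$F\text{ silent in }[s,t)\text{ under }\omega\quad\Longrightarrow\quad u(s)-u(t)\le(2m+3)\theta.\tag{10}$$

Now fix a good $\omega'$. Starting from slot 1, take successive shortest intervals $[s,t)$ on which $u$ drops by more than $(2m+3)\theta$. Each drop is at most $(2m+4)\theta$. By (8) we can select

$$q=\Big\lfloor\frac{0.4}{(2m+4)\theta}\Big\rfloor$$

such intervals. Their lengths $\ell_1,\dots,\ell_q$ sum to at most $K$. Convexity and the identity $\theta^{-(1+\kappa)}=K^\kappa$ give, for $K\ge K_0$,

$$\sum_{r=1}^q\ell_r^{-\kappa}\ge q^{1+\kappa}K^{-\kappa}\ge c.$$

These intervals depend only on $\omega'$. By Lemma 1, with conditional probability at least some $c_0>0$, the cut $F$ is silent under $\omega$ in one of them. On that event (10) is violated.

The configurations are therefore all good with probability at most $1-c_0$. Since they have the same law,

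$$P(\omega\text{ is not good})\ge\frac{c_0}{m+1}.\tag{11}$$

The constant $c_0$ does not depend on $n$, $K$, $R$ or the rule.

*Step 4: averaging.* Put $c_1=c_0/((m+1)M^2)$ and fix $R=2M(B+1)/c_1$. Multiply (11) by $\pi_n$ and sum over $n$. For at least one test, the variable

$$W=\sum_n\pi_n\mathbf 1\{Z(n)>R\}\in[0,1]$$

has mean at least $c_1$. Thus $P(W\ge c_1/2)\ge c_1/2$. On this event,

$$\sum_n\pi_nZ(n)\ge Rc_1/2-MB=M.$$

The mean of the $\hat x^i$ is then at distance at least $1$ from $x^*$. By convexity, $\mathcal E_K\ge\theta$.

To normalize the problem, replace each $f_i(x)$ by $f_i(Rx)/R^2$. With the same step-sizes, the estimates are divided by $R$ and the error by $R^2$. The Lipschitz constant becomes at most $2/R\le1$, and the minimizer is $0$ or $1$. ∎

## 7 Three Nodes: a Case Study

Consider three nodes that can all meet, as in the toy example of [1]. Give each link an inter-meeting tail of order $t^{-5/4}$. Then $w=1/4$, and $\kappa=1/2$ because every cut contains two links.

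Take $\gamma(k)=k^{-\alpha}$ with $1/2<\alpha\le1$. All these schedules are non-summable and square summable, as required in [1]. Proposition 2 gives:

| Exponent | Rule S | Rule E |
|---|---|---|
| $1/2<\alpha\le2/3$ | not consistent | not consistent |
| $2/3<\alpha\le4/5$ | consistent | not consistent |
| $4/5<\alpha\le1$ | consistent | consistent |

The first row is a counterexample to synchronous convergence for general countable chains.

The second row is a counterexample to the conjecture in which asynchrony alone causes the failure. When one link is silent for a long time, the other two still connect the network. However, the endpoints of the silent link update less often than the third node, so the objectives are weighted incorrectly during that period. Rule T restores convergence in this row.

By Proposition 3, the optimal order of the error for this network is $K^{-1/3}$.

## 8 Conclusions

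For independent links with power-law inter-meeting times, a minimum cut determines which local rules converge. When $\kappa<1$ it also determines the best rate attainable with bounded steps and fixed output weights. Dividing the steps by the meeting rates can fall short of the convergence threshold, because it makes the method sensitive to the single link with the heaviest tail.

Our lower bounds concern iteration (1) with local rules. They do not cover step-sizes that depend on the estimates, protocols that relay meeting information to all nodes, or other iterations such as gradient tracking. Our counterexamples use infinitely many Markov states, so they do not contradict convergence for finite chains.

## A Proof of Lemma 1

By stationarity, link $e$ is silent in an interval of length $\ell$ with probability $\mu_e^{-1}\sum_{t\ge\ell}P(T_e>t)\le C\ell^{-w_e}$. Independence gives the upper bound.

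For the lower bound it suffices to treat finite families. Write $I_n=[s_n,s_n+\ell_n)$ and $V_n=[s_n-\ell_n,s_n)$. Let $H_n^e$ be the event that $e$ has a meeting in $V_n$ followed by an inter-meeting time larger than $2\ell_n$. There is at most one such meeting, which we call the *witness*. It makes $e$ silent in $I_n$, and

$$q_n^e:=P(H_n^e)=\frac{\ell_n}{\mu_e}P(T_e>2\ell_n)\ge c\,\ell_n^{-w_e}.$$

Put $H_n=\bigcap_{e\in F}H_n^e$ and $q_n=P(H_n)=\prod_{e\in F}q_n^e$.

Suppose $\ell_n\le\ell_r$. Consider first the event that $H_n^e$ and $H_r^e$ hold with different witnesses. Sum over the two positions and apply the renewal property at the later one. The probability is at most

$$\ell_n\ell_r\,\mu_e^{-1}P(T_e>2\ell_n)P(T_e>2\ell_r)=\mu_e q_n^eq_r^e.$$

The probability that they hold with the same witness is $|V_n\cap V_r|\,q_r^e/\ell_r$.

On $H_n\cap H_r$, either the witnesses differ on every link or they coincide on some link. By independence,

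$$P(H_n\cap H_r)\le Cq_nq_r+|F|\,\frac{|V_n\cap V_r|}{\ell_r}\,q_r.$$

Fix $r$. If $\ell_n\le\ell_r$ and $V_n$ meets $V_r$, then $I_n\subseteq[s_r-\ell_r,s_r+2\ell_r)$. The $I_n$ are disjoint, so these lengths $\ell_n$ sum to at most $3\ell_r$.

Thus $Y=\sum_n\mathbf 1_{H_n}$ satisfies $\mathbb EY^2\le C(\mathbb EY)^2+6|F|\,\mathbb EY$. By the Cauchy–Schwarz inequality,

$$P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge c\min\{1,\mathbb EY\}.$$

Since $\mathbb EY\ge c\sum_n\ell_n^{-w(F)}$, the lemma follows. ∎

## B Proof of Lemma 2

Consider pure averaging over a connected interval. Start from $z\in\mathbb R^M$ with zero sum, labelled so that $z_1\le\dots\le z_M$. For any vector $x$,

$$\|x\|^2-\|A(k)x\|^2=\sum_{i<j}[A(k)^2]_{ij}(x_i-x_j)^2,$$

and $[A(k)^2]_{ij}\ge\eta^2$ when $i$ and $j$ meet.

Assign each $d<M$ to an earliest meeting between $\{1,\dots,d\}$ and its complement. Until that meeting, the values in the first set are at most $z_d$ and those in the second are at least $z_{d+1}$. The difference across a meeting is therefore at least the sum of the gaps $z_{d+1}-z_d$ assigned to it. Over the interval, the squared norm falls by at least

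$$\eta^2\sum_d(z_{d+1}-z_d)^2\ge\frac{\eta^2}{M}(z_M-z_1)^2\ge\frac{\eta^2}{M^2}\|z\|^2.$$

So each epoch contracts vectors with zero sum by the factor $\rho$, and no slot expands them. The sub-gradient term at slot $k$ has norm at most $L\sum_i\gamma_i(k)$. Unrolling (1) proves the lemma. ∎

## C Proof of Sufficiency in Lemma 3

Fix a sample path satisfying (a)–(c). An epoch without its last slot is empty or disconnected. Hence $\gamma_i(J_r)\to0$, and Lemma 2 gives $\Delta(k)\to0$.

We use two standard relations [2], valid for all $z$ and $x^*$:

$$y(k+1)=y(k)-\frac1M\sum_i\gamma_i(k)d^i(k),\qquad
\langle d^i(k),z-x^*\rangle\ge f_i(z)-f_i(x^*)-2L\|x^i(k)-z\|.\tag{12}$$

Fix $\delta>0$. Since $X^*$ is compact and $f$ is convex, there is $\sigma>0$ such that $f(z)-f^*\ge\sigma\operatorname{dist}(z,X^*)$ whenever this distance is at least $\delta$. Choose $\varepsilon>0$ with $3L\varepsilon\le\delta$ and $57L^2\varepsilon\le\sigma\delta/(2M)$.

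Let $I$ be a late $\varepsilon$-block of $\gamma_1$. By (b), $\gamma_i(I)=\gamma_1(I)+o(1)\le3\varepsilon$. Let $z$ be the value of $y$ at the start of $I$, let $x^*$ be its projection on $X^*$, and put $D=\|z-x^*\|$.

During $I$ the average moves by at most $3L\varepsilon$, and $\|x^i(k)-z\|\le4L\varepsilon$. By (12), the distance $D'$ at the start of the next block satisfies

$$D'^2\le D^2-\frac2M\sum_i\gamma_i(I)\big(f_i(z)-f_i(x^*)\big)+57L^2\varepsilon^2.$$

Suppose $D\ge\delta$. Since $|f_i(z)-f_i(x^*)|\le LD$, the sum is at least $(\varepsilon\sigma-o(1))D\ge\varepsilon\sigma\delta/2$. Thus $D'^2\le D^2-\varepsilon\sigma\delta/(2M)$. If instead $D<\delta$, then $D'\le2\delta$.

Eventually the distance is at most $2\delta$ at the start of every block, and at most $3\delta$ at every slot. Since $\delta$ is arbitrary and $\Delta(k)\to0$, all estimates approach $X^*$. ∎

## D Proof of Equation (6)

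Fix a link and drop its index. Let $u_t$ be the probability of a meeting at slot $t$ given one at slot $0$. Put $b_t=u_t-u_{t-1}$, with $u_{-1}=0$. Then

$$\sum_{t\ge0}b_tz^t=\Big(\sum_{t\ge0}P(T>t)z^t\Big)^{-1}.$$

The series in parentheses has summable coefficients. It equals $\mu$ at $z=1$ and $(1-\mathbb Ez^T)/(1-z)$ elsewhere. Since $P(T=1)>0$, it has no zero in the closed unit disc. By Wiener's lemma, the reciprocal of such a series has absolutely summable coefficients. So $\sum_t|b_t|<\infty$, as in [18].

Let $Q(t)=\sum_{s>t}P(T>s)\le C(1+t)^{-w}$. The renewal identity $\sum_{s=0}^tu_{t-s}P(T>s)=1$ can be rewritten as

$$\mu u_t-1=\sum_{s=0}^tb_s\,Q(t-s).$$

The meeting indicator has covariance $(\mu u_t-1)/\mu^2$ at lag $t$. Since $w<1$, the absolute covariances at lags $0\le t<x$ sum to at most $Cx^{1-w}$, for $x\ge1$.

The variable $1-\chi_i(k)$ is a product of independent indicators, one for each link at $i$. Its covariance $r(t)$ is thus a difference of two products of numbers in $[0,1]$, and $|r(t)|$ is at most the sum of the absolute covariances of these links. Hence $\sum_{0\le t<x}|r(t)|\le Cx^{1-w}$ as well.

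Let $\gamma(I)\le1$ and $s,s+t\in I$, with $t\ge0$. Monotonicity gives $\gamma(s+t)\le\min\{\gamma(s),1/(t+1)\}$. Moreover,

$$\sum_{t\ge0}\min\Big\{\gamma(s),\frac1{t+1}\Big\}|r(t)|=\int_0^{\gamma(s)}\sum_{t+1\le1/x}|r(t)|\,dx\le C\int_0^{\gamma(s)}x^{w-1}dx\le C\gamma(s)^w.$$

Multiplying by $2\gamma(s)/p_i^2$ and summing over $s\in I$ gives (6). ∎

## E Proof of the Upper Bound in Proposition 3

Write $\gamma=K^{-1/(1+\kappa)}$, and take a minimizer $x^*$ of norm at most $1$. By (12) with $z=y(k)$,

$$\|y(k+1)-x^*\|^2\le\|y(k)-x^*\|^2-\frac{2\gamma}M\big(f(y(k))-f^*\big)+4\gamma\Delta(k)+\gamma^2.$$

Sum over $k$, and use convexity together with $f(x^i(k))\le f(y(k))+M\Delta(k)$. This gives

$$\mathcal E_K\le\frac M{2\gamma K}+\frac{M\gamma}2+\frac{3M}K\sum_{k\le K}\Delta(k).$$

Put $\tau_r=|J_r\cap[1,K]|$. Lemma 2 and the inequality $2\tau_q\tau_r\le\tau_q^2+\tau_r^2$ give $\sum_{k\le K}\Delta(k)\le C\gamma\sum_r\tau_r^2$. Since $\sum_r\tau_r^2\ge K$,

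$$\mathcal E_K\le\frac M{2\gamma K}+\frac{C\gamma}K\sum_r\tau_r^2.\tag{13}$$

Let $t$ be a positive integer. If $\tau_r>2t$, the first $2t$ slots of $J_r$ are disconnected, and they contain an interval $(jt,(j+1)t]\subseteq[1,K]$ with $j$ an integer. There are at most $K/t$ such intervals. By Lemma 1, the expected number of epochs with $\tau_r>2t$ is at most $CKt^{-1-\kappa}$.

For $\lambda\ge1$, choose a power of two $H$ between $\lambda K^{1/(1+\kappa)}$ and twice that value. The probability that some $\tau_r$ exceeds $2H$ is at most $C\lambda^{-1-\kappa}$. Grouping the other lengths dyadically, and using $\kappa<1$,

$$\mathbb E\sum_r\tau_r^2\,\mathbf 1\{\tau_r\le2H\}\le2K+CK\sum_{t=1,2,4,\dots,H}t^{1-\kappa}\le C\lambda^{1-\kappa}K^{2/(1+\kappa)}.$$

Choose $\lambda$ large and apply Markov's inequality. With probability at least $1-\delta$ we have $\sum_r\tau_r^2\le C_\delta K^{2/(1+\kappa)}$. On this event both terms of (13) are at most a constant times $\theta$. ∎
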